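# Counterfactual Learning from Clicks with Known Slate Size: Sharp Thresholds for Generic Identification without an Exposure Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit feedback records what users clicked but not what they were shown. The usual corrections need exposure logs or a model of exposure. We study when one known number can replace both: the number $K$ of slots on a slate. Shown items are assumed to be clicked independently given the user's hidden preference, and exposure may depend on that preference in an unknown way.

Suppose the users' vectors of reciprocal click probabilities are Zariski dense in a variety of pure dimension $d$ and degree $L$. This covers latent classes, the Rasch model and logistic matrix factorization with integer item embeddings. For large catalogues, with slates that are fixed before the clicks and may repeat items, we find the exact thresholds for identifying the variety. Under overlap, $d$ slates per user never suffice. With $d+1$ slates, a generic mechanism with overlap identifies the variety if and only if $K\ge L+1$, except that $L\ge2$ latent classes need $K\ge L+2$. For $K\ge2L$, every mechanism that samples slots independently from noisy softmax policies identifies it, and an eigenvector estimates its Chow form at rate $n^{-1/2}$. Finally, for Lipschitz preference models and exposure that adapts to past clicks, we bound the error in individual preferences under an anti-concentration condition.

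## 1 Introduction

A missing click may mean that the user disliked an item, or that the item was never shown. A recommender trained on a click log confuses the two. The confusion is worst when the logging system knew something about the user that the analyst does not, because exposure and preference are then confounded.

Xu et al. [1] treat this as the central obstacle to offline learning and evaluation. They point out that exposure records are seldom available, that exposure depends on factors nobody can model, and that the mechanism is not identifiable from feedback. Their remedy is to train against the worst exposure near the unknown one, which hedges against the ambiguity without removing it. Other remedies supply the missing information through propensities, logged display positions or a parametric exposure model [2–8]. Can preference be recovered with none of these?

If nothing is known about exposure, it cannot: any log is explained by a system that showed exactly the clicked items. However, one fact is usually public. A page has a fixed number of slots, and the module deployed in [1] has ten. Weight each click by the reciprocal of its click probability. The weights then add up to the number of slots on average, whichever items were shown.

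The difficulty is that these weights are hidden and differ between users, while each user supplies only a few such equations. We eliminate the hidden preference from the equations and determine when the remainder identifies the preference model. All results assume conditionally independent clicks. Our contributions are as follows.

- For algebraic preference models of dimension $d$, with at most $d+1$ slates fixed in advance, we find all moment conditions that hold under every exposure mechanism (Claim 1).
- For large catalogues, we find the least number of slates, and the least slate size at that number, that generically identify the model (Theorem 1). For degree-one models and separated latent classes, the positive result also holds when items are never repeated (Claim 2).
- With slates of size at least twice the degree, we prove identification for every noisy sampling mechanism, however confounded, and solve the resulting minimax game by linear algebra (Theorem 2, Corollary 2).
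- For Lipschitz model classes, including neural ones, we recover most users' preferences under adaptive exposure that is sufficiently varied (Theorem 3).

## 2 Preliminaries

There are $m$ items and $n$ independent users. A user has click probabilities $r\in(0,1)^m$. We call $w=1/r\in\Omega=(1,\infty)^m$ the user's *preference vector*. Products and quotients of vectors are entrywise.

**The click model without exposure logs.** A user is shown $T$ slates of $K$ slots each, written $A=(A_{tk})\in[m]^{T\times K}$. Given $(w,A)$, the slots are clicked independently, slot $(t,k)$ with probability $1/w_{A_{tk}}$. We observe only $S=(S_1,\dots,S_T)$, where $S_t$ is the multiset of items clicked on slate $t$. It may be empty.

A *mechanism* is any joint law of $(w,A)$, and its *click law* is the law of $S$. It has *overlap* if, given $w$, every value of $A$ has positive probability. Items may repeat and all slates are fixed before the clicks, unless we say otherwise.

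**The impression budget.** Every mechanism satisfies

$$\mathbb E\Big[\sum_{i\in S_t}w_i\ \Big|\ w,A\Big]=K. \tag{1}$$

To see its use, let $T=1$ and let all users share one $w$. Let $c_i$ be the expected number of clicks on item $i$. Let $C_{ij}$ be the expected number of ordered pairs of distinct slots with clicks on $i$ and $j$. Applying (1) to the other $K-1$ slots gives

$$Cw=(K-1)c. \tag{2}$$

Both $C$ and $c$ are observable. Moreover, $C=\mathrm{diag}(r)\,C^{\rm exp}\,\mathrm{diag}(r)$, where $C^{\rm exp}$ counts pairs of shown items. So $w$ is identified whenever $C^{\rm exp}$ is nonsingular. We need an analogue of (2) for hidden, heterogeneous preferences.

**The preference variety.** Let $W\subset\Omega$ be the support of $w$, assumed compact, and let $V\subset\mathbb C^m$ be its Zariski closure. Except in Theorem 3, we assume that $V$ has pure dimension $d<m$ and degree $L$. For example, $L$ latent classes give $d=0$. Section 5 lists other models.

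Introduce variables $x_t=(x_{t0},\dots,x_{tm})$ for $t\le T$, and write $\langle w,x_t\rangle=\sum_{i\ge1}w_ix_{ti}$. Let $R_k$ be the space of real polynomials that are homogeneous of degree $k$ in each $x_t$, with $R_k=\{0\}$ for $k<0$. Put

$$H_w=\{x:\ x_0=\langle w,x\rangle\},$$

and let $X(V)$ be the Zariski closure of $\bigcup_{w\in V}H_w^T$ in $(\mathbb C^{m+1})^T$. We use these classical facts [9, Ch. 3, §2].

- If $T\le d$, then $X(V)$ is the whole space.
- If $T=d+1$, then $X(V)$ is a hypersurface. Its squarefree equation $\mathrm{Ch}_V$, the *Chow form*, has degree $L$ in each $x_t$ and determines $V$. It is the product of the irreducible Chow forms of the components of $V$, and can be taken real when $V$ is the closure of a real set.

For $L$ points, $\mathrm{Ch}_V=\prod_l(x_0-\langle w_l,x\rangle)$. For the affine plane spanned by $w_0,\dots,w_d$, it is $\det(x_{t0}-\langle w_j,x_t\rangle)_{j,t}$.

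Polynomials define statistics of the log. Give each slot the vector $e_0+e_i$ if item $i$ was clicked there, and $e_0$ if there was no click. For $\Phi\in R_K$, let $\tilde\Phi$ be its polarization, the multilinear form in $TK$ vectors that is symmetric within each slate and restricts to $\Phi$. Let $\Phi[S]$ be $\tilde\Phi$ evaluated at the slot vectors. By symmetry it depends only on $S$.

**Claim 1.** *The map $\Phi\mapsto\Phi[\cdot]$ is a linear bijection from $R_K$ to the real functions of the log. Let $I_K(W)$ be the set of $\Phi$ with $\mathbb E\,\Phi[S]=0$ under every mechanism whose preferences lie in $W$. Then*

$$I_K(W)=\{0\}\quad\text{if }T\le d,\qquad I_K(W)=\mathrm{Ch}_V\cdot R_{K-L}\quad\text{if }T=d+1.$$

The proof is in Appendix A.1. From now on we identify a click law with the linear functional $\mu(\Phi)=\mathbb E\,\Phi[S]$.

## 3 Method

Call a variety *compatible* with $\mu$ if some mechanism with preferences in that variety has click law $\mu$. We say that $\mu$ *identifies* $V$ if $V$ is the only compatible variety of pure dimension $d$ and degree at most $L$. The competing mechanisms are unrestricted.

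Claim 1 suggests a game. The learner proposes a variety $V'$, and the adversary looks for a polynomial $\Gamma$ with $\mu(\mathrm{Ch}_{V'}\Gamma)\ne0$. In [1] the adversary chooses propensities. Here it chooses a test function, and the true model has value zero under every exposure mechanism.

Some mechanisms must fail to identify $V$, for instance those that never show an item. We say that a statement holds *generically* if it holds for all click laws outside the zero set of a nonzero homogeneous polynomial on the span of the laws that $W$ can produce. The exceptions have measure zero among those laws. If $Q_0$ is outside the zero set and $Q$ is any mechanism on $W$, then $(1-\epsilon)Q+\epsilon Q_0$ is outside it for all but finitely many $\epsilon$.

### 3.1 Theoretical property

Define

$$K^*=\begin{cases}L+2&\text{if }d=0\text{ and }L\ge2,\\ L+1&\text{otherwise,}\end{cases}\qquad s=(d+1)L,\qquad D=s(m+1)+\binom{s+L-1}{L}^{d+1}.$$

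**Theorem 1.** *Assume $m(m+1)/2>D$, which holds once $m$ is large in terms of $d$ and $L$.*

*(a) If $T\le d$, then for every $K$, no mechanism with overlap identifies $V$.*

*(b) If $T=d+1$ and $K<K^*$, a generic mechanism with overlap does not identify $V$.*

*(c) If $T=d+1$ and $K\ge K^*$, a generic mechanism identifies $V$.*

*In (a) and (b), a continuum of varieties is compatible with the click law.*

The proof is in Appendix A.2. Neither threshold grows with the catalogue. Part (c) allows any dependence among the slots, and between the slots and the hidden preference.

For a natural class of mechanisms we can remove genericity. A *sampling mechanism* draws hidden probability vectors $q=(q_1,\dots,q_T)$ on $[m]$. Given $(w,q)$, it fills the slots independently, using $q_t$ on slate $t$. It is *noisy* if, for almost every $w$, the conditional law of $q$ has a nonzero absolutely continuous part on the product of simplices. Softmax policies qualify whenever their scores, which may depend arbitrarily on $w$, receive independent additive noise with a joint density.

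For $K\ge2L$, define a symmetric form on $R_L$ by

$$\mathbf M(\Phi,\Gamma)=\mu\Big(\Phi\,\Gamma\prod_t x_{t0}^{K-2L}\Big). \tag{3}$$

**Theorem 2.** *Let $T=d+1$ and $K\ge2L$. For every noisy sampling mechanism, $\mathbf M$ is positive semidefinite, its kernel is spanned by $\mathrm{Ch}_V$, and the click law identifies $V$.*

*For $d=0$ the bound $2L$ is sharp. For all $L\ge1$ and $m\ge2$, some noisy sampling mechanism with $L$ classes fails to identify them at every $K<2L$.*

The proof is in Appendix A.3. For $L\ge2$ latent classes there are thus two exact thresholds: $L+2$ for generic mechanisms, and $2L$ for all noisy sampling mechanisms.

### 3.2 Practical implementations

Real pages avoid duplicates, and users may not look at every slot. The next claim treats each issue in important special cases. Its proof is in Appendix A.4.

**Claim 2.** *(a) Let $T=d+1$ and $K\ge K^*$, and let $m$ be large in terms of $d,L,K$. Suppose either that $L=1$, or that $d=0$ and any two classes differ in at least $4L$ coordinates. Then $V$ is identified generically among the mechanisms that never show a user the same item twice.*

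*(b) Let all users share one $w$, and fix $2\le K\le m$. Suppose the set of items that a user actually sees is hidden and random, with size between $2$ and $K$. For Lebesgue-almost every law of this set, no other preference vector produces the same click law from any law on sets of size at least $2$.*

We next drop both the algebraic model and the requirement that slates be fixed in advance. Let $\mathcal F$ be a class of maps from the unit ball $\mathbb B^d$ to $[1,w_{\max}]^m$, each $\Lambda$-Lipschitz from the Euclidean norm to the sup norm. Such a map may be a neural network applied to a user embedding. Let $\mathcal N(\tau)$ be the least size of a uniform $\tau$-net of $\mathcal F$ with centres in $\mathcal F$. Assume that all preferences lie in $f^*(\mathbb B^d)$ for an unknown $f^*\in\mathcal F$.

Slates now arrive in sequence. Before slate $t$, the system chooses a law for each slot, using $w$, the earlier clicks and any hidden information. The slots are then filled and clicked independently. Let $q_t$ be the average of the $K$ laws. Point masses are allowed, so any rule for choosing a whole slate is included.

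Motivated by (1), define the residual

$$\rho_{ut}(w')=\frac1K\sum_{i\in S_{ut}}w'_i-1 .$$

Choose $\hat f\in\mathcal F$ and $\hat a_1,\dots,\hat a_n\in\mathbb B^d$ to maximize the number of users with

$$\max_t\big|\rho_{ut}\big(\hat f(\hat a_u)\big)\big|\le\tau, \tag{4}$$

and put $\hat w_u=\hat f(\hat a_u)$. This objective uses no propensities and no negative samples.

Exposure must vary enough to reveal a wrong preference vector. Fix a norm $\|\cdot\|\le\|\cdot\|_\infty$. We assume that, for every user, every $t$ and every $w'$ in the range of a member of $\mathcal F$,

$$\Pr\big(|\langle q_t,w'/w\rangle-1|\le4\tau\ \big|\ w,S_1,\dots,S_{t-1}\big)\le\beta\qquad\text{whenever }\|w'-w\|>\delta. \tag{5}$$

**Theorem 3.** *Assume (5), and put $\eta=2\exp(-2K\tau^2/w_{\max}^2)$. With probability at least $1-\zeta$, the fraction of users with $\|\hat w_u-w_u\|>\delta+2\tau$ is at most*

$$2\Big(1+\frac{2\Lambda}{\tau}\Big)^d(\beta+\eta)^T+2T\eta+\frac2n\log\frac{\mathcal N(\tau)+1}{\zeta}.$$

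**Corollary 1.** *(a) Let $0<\epsilon<1$ and suppose (5) holds with $\beta\le1/4$. The fraction in Theorem 3 is at most $5\epsilon$ once*

$$T\ge d\log_2\Big(1+\frac{2\Lambda}{\tau}\Big)+\log_2\frac1\epsilon,\qquad K\ge\frac{w_{\max}^2}{2\tau^2}\log\frac{8T}{\epsilon},\qquad n\ge\frac1\epsilon\log\frac{\mathcal N(\tau)+1}{\zeta}.$$

*(b) Fix $m$ and $\mathcal F$, and let $T=d+1$. Suppose each $q_t$ has a uniformly bounded density given $w$ and the earlier clicks. Take $\tau=w_{\max}\sqrt{(\log K)/K}$. If $K\to\infty$ and $n/\log(\mathcal N(\tau)+1)\to\infty$, the fraction of users whose sup-norm error exceeds any fixed positive number tends to zero in probability.*

Both proofs are in Appendix A.5.

### 3.3 Minimax optimization and robust evaluation

Return to the algebraic setting with $T=d+1$ and $K\ge2L$. Give $R_L$ the Euclidean norm of the polarized tensor. Let $\hat{\mathbf M}$ be (3) with $\mu$ replaced by the average over $n$ i.i.d. users. The empirical game is

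$$\hat\Phi\in\arg\min_{\|\Phi\|=1}\ \max_{\|\Gamma\|=1}\hat{\mathbf M}(\Phi,\Gamma). \tag{6}$$

Its solution is an eigenvector for the eigenvalue of least absolute value. The matrix has order $\binom{m+L}{L}^T$, which is polynomial in $m$ for fixed $d$ and $L$.

**Corollary 2.** *Suppose $\mathbf M$ has a one-dimensional kernel, as it does under Theorem 2. Let $\lambda$ be its least nonzero singular value. With probability at least $1-\zeta$,*

$$\sin\angle(\hat\Phi,\mathrm{Ch}_V)\le\frac{2^{TL+1}\big(1+\sqrt{2\log(1/\zeta)}\big)}{\lambda\sqrt n}.$$

The proof is in Appendix A.6.

Theorem 3 also gives counterfactual evaluation. Let a policy assign each user a probability vector $\pi_u$ on items, such as normalized DCG weights. Its value is $n^{-1}\sum_u\langle\pi_u,r_u\rangle$. Suppose all but an $\epsilon$ fraction of users have sup-norm error at most $\Delta$. Since $|1/w_i-1/\hat w_i|\le\min\{1,|w_i-\hat w_i|\}$, the plug-in value is within $\Delta+\epsilon$ of the true value for all policies simultaneously. The plug-in optimum therefore loses at most $2(\Delta+\epsilon)$ on these $n$ users.

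## 4 Relation to other work

Propensity weighting [2, 4] needs exposure probabilities, and exposure matrix factorization [3] needs a model for them. The recent joint low-rank method of Chen, Niu, Xu and Zhu [5] observes the missingness pattern and models it. The closest identifiability results for clicks are those of Chen et al. [6] and Hager et al. [7], which use logged display factors. Oosterhuis [8] establishes limits for estimators that transform each click separately, given its display context. Our statistics combine several clicks and use no record of the unclicked items. We know of no earlier work that identifies hidden heterogeneous preferences from slate size.

Several ingredients have precedents. Identity (1) is a calibration equation of the kind used for nonignorable nonresponse [10]. For $K=2$, equation (2) is close to Klyshko's calibration of photodetectors from photon pairs [11]. Removing individual effects through moment conditions is functional differencing [12], and vanishing polynomials also govern identification in random-coefficient panels [13]. For $d=0$, the eigenvector in (6) is generalized principal component analysis [14] applied to unbiased moments. Reading a functional through the polynomials it annihilates is classical apolarity [15]. The proof of Theorem 3 is a small-ball argument in the style of [16].

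## 5 Example and Result

We report no experiments. Table 1 applies Theorems 1 and 2 to standard models. Here $\sigma$ is the logistic function, the user factor $a$ has compact support with nonempty interior, and the item embeddings $z_i$ span $\mathbb R^d$.

| Click probability $r_i$ | Dimension | Degree | Slates | Least $K$, generic | Sufficient $K$, noisy sampling |
|---|---|---|---|---|---|
| Common to all users | $0$ | $1$ | $1$ | $2$ | $2$ |
| One of $L\ge2$ classes | $0$ | $L$ | $1$ | $L+2$ | $2L$ |
| $\sigma(a+b_i)$ (Rasch) | $1$ | $1$ | $2$ | $2$ | $2$ |
| $1/(1+\langle a,z_i\rangle)$ | $d$ | $1$ | $d+1$ | $2$ | $2$ |
| $\sigma(\langle a,z_i\rangle+b_i)$, $z_i\in\{0,1\}^d$ | $d$ | $L\le d!$ | $d+1$ | $L+1$ | $2L$ |

*Table 1: Thresholds for identifying the preference variety. The generic column assumes a large catalogue.*

In the fourth row, $V$ determines the item embeddings up to a change of basis. In the last row, and for any integer embeddings, $V$ is an affine image of a toric variety. Its degree is at most $d!\,\mathrm{vol}(\mathrm{conv}\{0,z_1,\dots,z_m\})$ by Kushnirenko's theorem [9, Ch. 6].

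If the $z_i$ in the logistic model are instead linearly independent over $\mathbb Q$, the functions $e^{-\langle a,z_i\rangle}$ are algebraically independent and $V=\mathbb C^m$. The argument for Claim 1 then gives no exact moment condition for $T\le m$. Theorem 3 still applies.

Under our click model, Claim 2(a) shows that one duplicate-free list of ten items per user generically identifies up to eight separated classes in a large catalogue.

## 6 Conclusion

Hidden, confounded exposure need not prevent the identification of a preference model. When clicks are conditionally independent and slate size is known, the dimension of an algebraic model sets the number of slates needed for generic identification, and its degree sets their size.

**Scope and limitation.** Conditional independence excludes cascade behaviour and substitution between items. Hidden attention is treated only in Claim 2(b). Theorems 1 and 2 recover the variety, not the distribution of users on it. Individual preferences and policy values come from Theorem 3, which needs large slates and has no efficient algorithm here. The gap $\lambda$ can be very small for large catalogues, and we do not claim optimal sample sizes. With more than $d+1$ slates, smaller slates may suffice.

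## Broader Impact

These results may help researchers who have click data but no access to serving logs. They also show that withholding impression records does not necessarily conceal users' preferences.

# Appendix

## A.1 Proof for Claim 1

The possible slot vectors $e_0,e_0+e_1,\dots,e_0+e_m$ form a basis of $\mathbb R^{m+1}$. A log is the same as a $T$-tuple of multisets of $K$ basis vectors. A monomial in the dual coordinates polarizes to a positive multiple of the indicator of the corresponding log. This proves the bijection.

Given $(w,A)$, the slot vectors are independent, and a slot showing item $i$ has mean $b_i(w)=e_0+e_i/w_i$. By multilinearity,

$$h_{w,A}(\Phi):=\mathbb E\big[\Phi[S]\mid w,A\big]=\tilde\Phi\big((b_{A_{tk}}(w))_{t,k}\big). \tag{A.1}$$

The vectors $b_i(w)$ form a basis of $H_w$, with dual coordinates $y_i=w_ix_i$. Hence $h_{w,A}(\Phi)$ is a positive multiple of the coefficient of $\prod_{t,k}y_{t,A_{tk}}$ in the restriction of $\Phi$ to $H_w^T$. It follows that $\Phi\in I_K(W)$ exactly when $\Phi$ vanishes on $H_w^T$ for all $w\in W$.

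After substituting $x_{t0}=\langle w,x_t\rangle$, the coefficients of $\Phi$ are polynomials in $w$. They vanish on $W$ if and only if they vanish on $V$. So $I_K(W)$ consists of the elements of $R_K$ that vanish on $X(V)$. The facts in Section 2 and the Nullstellensatz finish the proof. ∎

## A.2 Proof for Theorem 1

When $T=d+1$, write $\Phi=\mathrm{Ch}_V$ and $k=K-L$. We extend functionals to complex polynomials by linearity.

**Rivals.** A *rival* is a variety $V'\ne V$ of pure dimension $d$ and degree exactly $L$. If $V$ is not identified, some rival is compatible. Indeed, a compatible variety of smaller degree can be enlarged by new affine $d$-planes that are not components of $V$. By (A.1), the Chow form $\Phi'$ of a compatible rival satisfies

$$\mu(\Phi'\Gamma)=0\qquad\text{for all }\Gamma\in R_k. \tag{A.2}$$

An irreducible projective variety of dimension $d$ and degree $L_j$ spans a projective space of dimension at most $d+L_j-1$ [17, Lecture 18]. Since $d+L_j\le(d+1)L_j$, the vectors $(1,-w)$ with $w\in V'$ span a space $U$ of dimension at most $s$.

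Translating any $x_t$ by an element of $U^\perp$ preserves $X(V')$, so it multiplies $\Phi'$ by a scalar. That scalar is a nowhere-zero polynomial in the translation, and hence equals one. Therefore

$$\Phi'(x)=\Psi(Bx_1,\dots,Bx_T),$$

where $B\in\mathbb C^{s\times(m+1)}$ and $\Psi$ is homogeneous of degree $L$ in each of $T$ groups of $s$ variables. The pairs $(B,\Psi)$ form an affine space of dimension $D$.

**Lemma 1.** *Let $\mathcal S$ be a subspace of the dual of $R_K$. Suppose that, for every rival, the complexified form $(\mu,\Gamma)\mapsto\mu(\Phi'\Gamma)$ on $\mathcal S\times R_k$ has rank greater than $D$. Then the $\mu\in\mathcal S$ that satisfy (A.2) for some rival lie in the zero set of a nonzero homogeneous polynomial on $\mathcal S$.*

*Proof.* Consider the complex triples $(B,\Psi,\mu)$ for which this rank exceeds $D$ and (A.2) holds. They form a constructible set. Its fibres over $(B,\Psi)$ have dimension less than $\dim\mathcal S-D$, so it has dimension less than $\dim\mathcal S$. Its projection to $\mu$ is therefore a cone that is not Zariski dense. Some nonzero homogeneous polynomial vanishes on the cone. Its real or imaginary part is nonzero on $\mathcal S$ and vanishes at the real points of the cone. ∎

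**Part (c).** By Claim 1, the click laws span $\mathcal S=(\Phi R_k)^\perp$. The right kernel of the form in Lemma 1 consists of the $\Gamma$ for which $\Phi$ divides $\Phi'\Gamma$.

The polynomial $\Phi$ is squarefree, and $\Phi'$ has the same degree but is not proportional to it. So some irreducible factor $\Phi_1$ of $\Phi$ does not divide $\Phi'$. Every $\Gamma$ in the kernel is then divisible by $\Phi_1$, which has the same positive degree in each $x_t$. The rank is thus at least

$$\dim R_k-\dim R_{k-1}=\binom{m+k}{k}^T-\binom{m+k-1}{k-1}^T\ \ge\ \binom{m+k-1}{k}\binom{m+k}{k}^{T-1}.$$

This is at least $m(m+1)/2>D$ whenever $Tk\ge2$, and Lemma 1 applies.

The only remaining case with $K\ge K^*$ is $d=0$, $L=1$, $K=2$. There (2) identifies $w$ whenever $\det C\ne0$. This homogeneous polynomial in $\mu$ is nonzero for uniformly random pairs of distinct items.

**Deforming the preferences.** Let $W_u$ be the translate $W+u$. When $d=0$, we also allow each class its own translation. For small $u$, the set $W_u$ lies in $\Omega$ and its closure has dimension $d$ and degree $L$. By Claim 1, $N=\dim I_K(W_u)^\perp$ does not depend on $u$.

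**Lemma 2.** *Let $\mu$ come from a mechanism with overlap and support $W$. For all sufficiently small $u$ with $\mu\in I_K(W_u)^\perp$, some mechanism with support $W_u$ has click law $\mu$.*

*Proof.* Let $\mathcal K$ be the convex cone generated by the $h_{w,A}$ with $w\in W$. Its span is $I_K(W)^\perp$, and $\mu$ lies in its closure.

Suppose $\mu$ is not in the relative interior of $\mathcal K$. Then some $\Gamma\notin I_K(W)$ has $\mu(\Gamma)=0$ and $h_{w,A}(\Gamma)\ge0$ for all $w\in W$ and all $A$. Overlap forces $h_{w,A}(\Gamma)=0$ for all $A$ and almost all $w$. By continuity this holds for all $w\in W$, a contradiction.

Choose generators $h_1,\dots,h_N$ that form a basis. For small $\epsilon>0$, the functional $\mu-\epsilon\sum_{j\le N}h_j$ lies in $\mathcal K$. Hence $\mu=\sum_{j=1}^Jc_jh_j$ for finitely many generators, with all $c_j>0$.

Move the preferences by $u$ while keeping the slates. This gives generators $h_j(u)$ and a click law $\mu_u$, all continuous in $u$. For small $u$, the functionals $h_1(u),\dots,h_N(u)$ are a basis of $I_K(W_u)^\perp$. That space contains

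$$\mu-\tfrac12\mu_u-\tfrac12\sum_{j>N}c_jh_j(u).$$

The coordinates of this functional in the basis tend to $c_j/2>0$ as $u\to0$. So $\mu$ is $\frac12\mu_u$ plus a positive combination of the $h_j(u)$. Evaluating at the constant statistic shows that the weights sum to one. ∎

The translations that preserve $V$ form an algebraic subgroup of $\mathbb C^m$, hence a linear subspace, of dimension at most $d$. The hypothesis on $m$ gives $m\ge d+2$. Fix a real two-dimensional subspace $P$ that meets this subgroup only at zero. Distinct $u\in P$ give distinct varieties $V+u$.

**Part (a), and part (b) for $K<L$.** Here $I_K(W_u)=\{0\}$. Lemma 2 makes $V+u$ compatible for every small $u\in P$.

**Part (b) for $K=L$.** The space $I_K(W+u)$ is spanned by $\Phi_u$, obtained from $\Phi$ by substituting $x_{t0}-\langle u,x_t\rangle$ for $x_{t0}$. Fix a nonzero $v\in P$, and let $\dot\Phi$ be the derivative of $\Phi_{\theta v}$ at $\theta=0$.

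These substitutions form a one-parameter linear group. If $\dot\Phi=\kappa\Phi$, then $\Phi_{\theta v}=e^{\kappa\theta}\Phi$, so $V+\theta v=V$. This contradicts the choice of $P$. Hence $\mu(\dot\Phi)\ne0$ for generic $\mu\in\Phi^\perp$. The implicit function theorem gives a curve through zero in $P$ on which $\mu(\Phi_u)=0$, and Lemma 2 applies along it.

**Part (b) for $d=0$, $L\ge2$, $K=L+1$.** Put $E_l=x_0-\langle w_l,x\rangle$, so that $\Phi=\prod_lE_l$. The hypothesis of Lemma 2 consists of $m+1$ equations in $u=(u_1,\dots,u_L)\in\mathbb R^{Lm}$:

$$\mu\Big(\gamma\prod_l\big(E_l-\langle u_l,x\rangle\big)\Big)=0\qquad\text{for all }\gamma\in R_1.$$

Their Jacobian at zero is linear in $\mu$. To prove it generically surjective, it suffices to find one $\mu\in(\Phi R_1)^\perp$ for which it is surjective.

For each $l$, choose a basis $p_{l1},\dots,p_{lm}$ of $H_{w_l}$ that avoids the other hyperplanes, and set

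$$\mu(\Gamma)=\sum_{l,j}\frac{\Gamma(p_{lj})}{(\Phi/E_l)(p_{lj})}.$$

The derivative of equation $\gamma$ in direction $u_l$ is $-\sum_j\langle u_l,p_{lj}\rangle\gamma(p_{lj})$. The forms $\langle u_l,\cdot\rangle$ give all linear functions on $H_{w_l}$. So if all these derivatives vanish, $\gamma$ vanishes on every $H_{w_l}$. As $L\ge2$, this forces $\gamma=0$, which proves surjectivity.

For generic $\mu$, the solutions near zero therefore form a manifold of dimension $(L-1)m-1\ge1$. Lemma 2 completes the proof. ∎

## A.3 Proof for Theorem 2

Given $(w,q)$, the slot vectors are independent. Those on slate $t$ have mean $p_t=(1,q_t/w)\in H_w$. Hence $\mu(\Gamma)=\mathbb E\,\Gamma(p_1,\dots,p_T)$, and

$$\mathbf M(\Phi,\Phi)=\mathbb E\,\Phi(p_1,\dots,p_T)^2\ge0.$$

Suppose this is zero. For almost every $w$, the polynomial $q\mapsto\Phi(p_1,\dots,p_T)$ vanishes on a set of positive measure in the product of simplices, and hence on its affine hull. By homogeneity, $\Phi$ vanishes on $H_w^T$. Continuity extends this to all $w\in W$, so $\Phi$ is a multiple of $\mathrm{Ch}_V$. Conversely, $\mathrm{Ch}_V$ lies in the kernel by Claim 1.

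By (A.2), the Chow form of a compatible rival would lie in the complexified kernel. No such rival exists, so $V$ is identified.

**Sharpness.** Let $d=0$. Put $w^\circ=(2,\dots,2)$, $p^\circ=(\frac1{2m},\dots,\frac1{2m})$ and $v=(1,-1,0,\dots,0)$. For small $\kappa>0$, choose affine coordinates $(a,b,c)$ on $\mathbb R^m$ centred at $p^\circ$, with

$$a=(\langle w^\circ,p\rangle-1)/\kappa,\qquad b=\langle v,p\rangle,\qquad c\in\mathbb R^{m-2}.$$

Fix $\alpha\in[\pi/(3L),2\pi/(3L)]$. Draw independently an angle $\vartheta$ uniformly from $\{\alpha+\pi j/L:0\le j<2L\}$, a radius $\varrho$ uniformly from $[0,\epsilon]$, and $c$ uniformly from the ball of radius $\epsilon$. Set

$$(a,b)=\varrho(\cos\vartheta,\sin\vartheta),\qquad w=w^\circ-\kappa(\cot\vartheta)v,\qquad q=wp.$$

Then $\langle w,p\rangle=1$. For small $\kappa$ and $\epsilon$, uniformly in $\alpha$, we have $w\in\Omega$ and $p>0$. So $q$ is a probability vector, and it has a density given $w$. This is a noisy sampling mechanism with $L$ classes, and the set of classes changes with $\alpha$.

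The click law depends only on the moments of $p$ up to degree $K$. The average of a trigonometric polynomial of degree less than $2L$ over $2L$ equally spaced angles does not depend on their offset. For $K<2L$, all values of $\alpha$ therefore give the same click law. ∎

## A.4 Proof for Claim 2

**Part (a).** The case $d=0$, $L=1$, $K=2$ follows from (2) as in Appendix A.2. Otherwise $Tk\ge2$, where $k=K-L$. We apply Lemma 1 to the span $\mathcal S$ of the $h_{w,A}$ with $w\in W$ and $A$ duplicate-free.

Fix $w\in W$ and use the coordinates $y_{ti}$ of Appendix A.1. Let $\mathfrak B$ be $\mathbb C[y]$ modulo all products $y_{ti}y_{t'i}$, including $t=t'$. Its basis consists of the duplicate-free monomials. By (A.1), the rank in Lemma 1 is at least the rank of multiplication by $\Phi'|_{H_w^T}$ on the elements of $\mathfrak B$ that have degree $k$ in each slate.

Suppose $\Phi'|_{H_w^T}$ is nonzero in $\mathfrak B$. Its lexicographically leading monomial involves $TL$ items. Multiplying by duplicate-free monomials in the other items gives elements with distinct leading monomials. The rank is thus at least $\binom{m-TL}{Tk}$, which exceeds $D$ for large $m$. It remains to find such a $w$ for each rival.

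*Case $L=1$.* Let $w'_0,\dots,w'_d$ affinely span the rival $V'$, and choose $w\in W\setminus V'$. Then

$$\Phi'|_{H_w^T}=\det\Big(\sum_i(1-w'_{ji}/w_i)\,y_{ti}\Big)_{j,t}.$$

By Cauchy–Binet, all its monomials are duplicate-free. Their coefficients are, up to sign, the maximal minors of $(1-w'_{ji}/w_i)_{j,i}$. This matrix has rank $d+1$ because $w\notin V'$.

*Case $d=0$.* Call two vectors *near* if they differ in fewer than $2L$ coordinates. Each of the $L$ rival points is near at most one true class. Remove the points common to both sets. Equally many true and rival points remain, and at least one of each. So some remaining true class $w$ is near at most one rival point.

On $H_w$ we therefore have $\Phi'=\ell_1\cdots\ell_L$, where $\ell_1\ne0$ and each other linear form has at least $2L$ nonzero coefficients.

Multiplication by such a form is injective on elements of $\mathfrak B$ of degree less than $L$, by the following standard argument (compare [18]). Rescale its $\nu\ge2L$ variables so that the form is their sum, and treat monomials in the other variables separately. If $\mathsf U$ denotes multiplication by the sum, then $\mathsf U^*\mathsf U-\mathsf U\mathsf U^*=(\nu-2j)\,\mathrm{Id}$ on squarefree polynomials of degree $j$ in these variables. This is positive for $j<L$. Induction now gives $\ell_1\cdots\ell_L\ne0$ in $\mathfrak B$.

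**Part (b).** Let $Q$ be the law of the seen set, and put $g_Q(z)=\sum_AQ(A)\prod_{i\in A}z_i$. The generating function of the clicked set is $g_Q(1-r+rz)$.

Suppose $(r',Q')$ gives the same function, with $Q'$ supported on sets of size at least two. Then $g_{Q'}$ and its gradient vanish at zero. Evaluating both generating functions and their gradients at $z=1-1/r'$ gives

$$g_Q(v)=0,\qquad\nabla g_Q(v)=0,\qquad\text{where }v=1-r/r'.$$

On the open set of $v$ with at least two nonzero coordinates, $(Q,v)\mapsto g_Q(v)$ is a submersion, since some monomial $v_iv_j$ is nonzero. By Sard's theorem in its parametric form, zero is a regular value of $g_Q$ on this set for almost every coefficient vector $Q$. By scaling, the same holds for almost every probability vector $Q$.

If instead $v=\theta e_i$ with $\theta\ne0$, then $\partial_jg_Q(v)=\theta Q(\{i,j\})\ne0$ for $j\ne i$ and almost every $Q$. Hence $v=0$ and $r'=r$. ∎

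## A.5 Proof for Theorem 3 and Corollary 1

Fix a user and $w'\in[1,w_{\max}]^m$. Condition on $w$, the earlier clicks and the slot laws of slate $t$. Then $\rho_t(w')+1$ is an average of $K$ independent variables in $[0,w_{\max}]$, with mean $\langle q_t,w'/w\rangle$. By Hoeffding's inequality, it differs from this mean by more than $\tau$ with probability at most $\eta$. In particular, the true $w$ violates (4) with probability at most $T\eta$.

Take a $\tau$-net $\mathcal F_0$ of $\mathcal F$ of size $\mathcal N(\tau)$. Take also a $(\tau/\Lambda)$-net $\mathbb B_0$ of $\mathbb B^d$ of size at most $(1+2\Lambda/\tau)^d$. Say that $f\in\mathcal F_0$ *fools* a user if some $a\in\mathbb B_0$ satisfies

$$\|f(a)-w\|>\delta\qquad\text{and}\qquad\max_t|\rho_t(f(a))|\le3\tau.$$

Fix $(f,a)$ and condition on a $w$ that satisfies the first inequality. By (5) and the bound above, each slate passes the second test with probability at most $\beta+\eta$, given the earlier clicks. So $f$ fools the user with probability at most

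$$\epsilon_0=(1+2\Lambda/\tau)^d(\beta+\eta)^T.$$

A sum $Z$ of $n$ independent indicators with means at most $\epsilon$ has $\mathbb Ee^Z\le e^{2n\epsilon}$. Hence $\Pr(Z>2n\epsilon+x)\le e^{-x}$. Put $x=\log((\mathcal N(\tau)+1)/\zeta)$. With probability at least $1-\zeta$, both of the following hold:

- At most $2nT\eta+x$ users violate (4) at their true preferences.
- Each $f\in\mathcal F_0$ fools at most $2n\epsilon_0+x$ users.

By optimality, at most $2nT\eta+x$ users violate (4) at their estimates. Choose $f\in\mathcal F_0$ within $\tau$ of $\hat f$. For each user, some $a\in\mathbb B_0$ has $\|f(a)-\hat w_u\|_\infty\le2\tau$. Since $|S_{ut}|\le K$, replacing $\hat w_u$ by $f(a)$ changes each residual by at most $2\tau$. So every user who satisfies (4) and has error above $\delta+2\tau$ is fooled by $f$. Adding the two counts proves the theorem.

For Corollary 1(a), the assumptions give $\eta\le\epsilon/(4T)\le1/4$ and $\epsilon_0\le\epsilon$. The bound is then at most $2\epsilon+\epsilon/2+2\epsilon$.

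For Corollary 1(b), fix $\delta>0$ and suppose $\|w'-w\|_\infty>\delta$. Then $v=w'/w-1$ has $\|v\|_\infty>\delta/w_{\max}$.

If $\max_iv_i-\min_iv_i\le\|v\|_\infty/2$, then $|\langle q,v\rangle|\ge\|v\|_\infty/2>4\tau$ on the whole simplex once $K$ is large. Otherwise the set $\{q:|\langle q,v\rangle|\le4\tau\}$ lies in a slab of width $O(\tau/\delta)$. So (5) holds with $\beta=O(\tau/\delta)$.

Since $\eta=2/K^2$ and $T=d+1$, we obtain $\epsilon_0=O(\tau/\delta^{d+1})\to0$. The other two terms also tend to zero for every fixed $\zeta$. ∎

## A.6 Proof for Corollary 2

One user contributes the form $(\Phi,\Gamma)\mapsto(\Phi\Gamma\prod_tx_{t0}^{K-2L})[S]$. This is an average of products $\tilde\Phi(\xi_I)\tilde\Gamma(\xi_J)$, where $\xi$ denotes the slot vectors and $I,J$ are disjoint selections of $L$ slots from each slate. Each slot vector has norm at most $\sqrt2$. So each product is a rank-one form of Frobenius norm at most $b=2^{TL}$, and the same bound holds for their average.

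Independence gives $\mathbb E\|\hat{\mathbf M}-\mathbf M\|_F\le b/\sqrt n$. Changing one user changes this norm by at most $2b/n$. By McDiarmid's inequality, with probability at least $1-\zeta$,

$$\|\hat{\mathbf M}-\mathbf M\|_F\le\Delta:=\frac{b\big(1+\sqrt{2\log(1/\zeta)}\big)}{\sqrt n}.$$

Normalize $\mathrm{Ch}_V$ to have unit norm. Since $\mathbf M\,\mathrm{Ch}_V=0$ and $\hat\Phi$ solves (6),

$$\lambda\sin\angle(\hat\Phi,\mathrm{Ch}_V)\le\|\mathbf M\hat\Phi\|\le\|\hat{\mathbf M}\hat\Phi\|+\Delta\le\|\hat{\mathbf M}\,\mathrm{Ch}_V\|+\Delta\le2\Delta.\qquad∎$$
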